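\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{bluebox}{colback=blue!3!white,colframe=blue!60!black}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Price of Not Knowing the Number of Byzantine Clients:\\ Optimal Trade-offs for Federated Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

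\begin{document}
\maketitle

\begin{abstract}
Byzantine-robust federated learning is normally tuned to a guess $\hat f$ of the number $f$ of Byzantine clients. Recent work shows that a wrong guess is costly for robust federated averaging on heterogeneous data. We determine what ignorance of $f$ costs \emph{every} protocol, measured in population risk. There are $n$ clients with $m$ samples each, the losses are convex and Lipschitz on $\R^d$, and the Byzantine clients can see the stored data. For identically distributed clients we characterize, up to logarithmic factors, all achievable curves of risk against $f$, in every dimension and for both smooth and nonsmooth losses. The answer has a threshold at $d_*=\sqrt{nm\min\{n,m\}}$. Below it, one protocol is near-optimal for all $f$ at once. Above it, not knowing $f$ costs a factor polynomial in $\min\{d,nm\}/d_*$. In particular, when $d\ge nm$, every protocol with the optimal attack-free rate can be driven to constant excess risk by $O(\min\{n,\sqrt{nm}\})$ Byzantine clients. In high dimension, the optimal cost of a wrong guess is symmetric in $f$ and $\hat f$, so underestimation need not be worse than overestimation. We also obtain the optimal trade-off for heterogeneous clients with large local datasets.
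\end{abstract}

\section{Introduction}
In federated learning \citep{mcmahan}, a server trains one model on data spread over $n$ clients. If $f$ of them are Byzantine and may send anything, plain averaging fails. The usual defence is a robust aggregator \citep{blanchard,yin,karimireddy,allouah}, and most such aggregators must be told a number $\hat f$ of attackers to resist.

\citet{source} studied what happens when $\hat f\ne f$. For federated averaging with a robust aggregator, they proved that $\hat f<f$ can cause divergence. For $\hat f\ge f$, the best limiting squared gradient norm has order $\hat fG^2/(n-f-\hat f)$, where $G$ measures heterogeneity. This leaves open whether the trade-off belongs to the problem or only to the algorithm. The bound also concerns optimization error and vanishes when $G=0$, whereas a model is judged on unseen data. There are reasons to hope that a better method avoids the trade-off. In many robust estimation problems the corruption level need not be known \citep{jain}, and the same is true of Byzantine SGD on fresh samples \citep{alistarh}. This leads to our question.

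\begin{bluebox}
\textit{\textbf{Q:} Which curves of population risk against $f$ can a single protocol achieve? In particular, when can one protocol do as well as if it knew $f$?}
\end{bluebox}

\subsection{Our Contributions}
We answer this question for convex learning against an adversary that sees the stored data. Let $N=nm$, where $m$ is the number of samples per client, and let the losses be $L$-smooth, with $L=\infty$ allowed. For identically distributed clients, a protocol whose attack-free excess risk is $a\ge N^{-1/2}$ has excess risk at least of order
\begin{align}
a+\frac{f}{n\sqrt m}+\min\{t,Lt^2\}\min\Big\{1,\frac{dt^2}{N}\Big\},\qquad t=\min\Big\{1,\frac{f+\sqrt{fm}}{Na}\Big\},\label{eq:intro}
\end{align}
under $f$ Byzantine clients (Theorem \ref{thm:lower}). Conversely, for each $a$, one protocol attains (\ref{eq:intro}) up to logarithmic factors for all $f$ simultaneously, up to any fixed Byzantine fraction below $1/2$ (Theorem \ref{thm:upper}). Thus the trade-off exists for all protocols, without heterogeneity, and with every parameter other than $f$ known. It appears when the dimension exceeds $\sqrt{N\min\{n,m\}}$ (Theorem \ref{thm:threshold}). Theorem \ref{thm:hetero} treats heterogeneous clients. Our upper bounds are information-theoretic: the protocol collects the samples and runs an exhaustive search.

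\subsection{Related Works}
The cost of overestimating $f$ was studied for robust aggregators by \citet{yang} when $f=0$, and by \citet{source} in general. Statistical rates on stored data were obtained by \citet{chensuxu,yin,zhu}, and by \citet{gao} for contaminated samples held by one learner. These rates grow with the dimension. \citet{alistarh} obtain the dimension-free statistical error $\tilde O(1/\sqrt N+f/(n\sqrt m))$ when samples are drawn afresh in each round, so that the adversary cannot see them in advance. Our lower bound shows that this secrecy is essential. \citet{boudou} prove tight stability bounds for robust distributed (S)GD, which are specific to those algorithms. \citet{luo} show that an unknown contamination level is costly for confidence intervals.

Our lower bound combines the failure of uniform convergence in stochastic convex optimization \citep{ssss,feldman} with the tracing argument from privacy \citep{dwork}, which was used in convex learning by \citet{attias}. Our protocol is built on the regularized Gibbs measures of \citet{gopi} and on a subset search in the spirit of resilience \citep{steinhardt}. The Gaussian change of measure in Lemma \ref{lem:cancel} is inspired by \citet{catoni}.

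\section{Preliminaries}
\textbf{Federated Convex Learning with Byzantine Clients:} Fix $n\ge3$, $m\ge2$, $d\ge1$ and $\gamma\in(0,1/6]$. Put $N=nm$ and $\bar f=\lfloor(1/2-\gamma)n\rfloor$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change between occurrences. An unknown set $\cH\subset[n]$ of at least $n-\bar f$ clients is honest. Each $k\in\cH$ stores $m$ samples from a distribution $P_k$, and all samples are independent. Given a loss $\ell(w,z)$, normalized so that $\ell(0,z)=0$, the goal is to minimize
\begin{align*}
F(w)=\frac1{|\cH|}\sum_{k\in\cH}F_k(w),\qquad F_k(w)=\E_{z\sim P_k}\ell(w,z),\qquad w\in\R^d.
\end{align*}

\begin{assum}[Losses]\label{as:loss}
Each $\ell(\cdot,z)$ is convex, differentiable, $1$-Lipschitz and $L$-smooth, where $L\in[1,\infty]$. The value $L=\infty$ imposes no smoothness bound.
\end{assum}
\begin{assum}[Bounded solution]\label{as:min}
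$F$ attains its minimum over $\R^d$ at a point $w^*$ of the closed unit ball $\cW$.
\end{assum}

\noindent\textbf{Protocols and Risk Curves:} A protocol $\Pi$ is any randomized interactive procedure that outputs some $\hat w\in\R^d$. It may depend on $n,m,d,L$ and the loss $\ell$, but not on $\cH$ or the distributions. The Byzantine set is fixed before the data are drawn. Its members know the distributions and the stored honest samples, as in \citet{chensuxu,yin}, and may send arbitrary messages.

\begin{definition}[Risk curve]
For $0\le f\le\bar f$, let $\cE_\Pi(f)$ be the supremum of $\E F(\hat w)-F(w^*)$ over all admissible losses and distributions, and over all attacks by at most $f$ clients. The optimal risk when $f$ is known is $\cE^*(f)=\inf_\Pi\cE_\Pi(f)$.
\end{definition}

\section{Risk Analysis for Identically Distributed Clients}\label{sec:iid}
In this section an instance is admissible if Assumptions \ref{as:loss}--\ref{as:min} hold and all $P_k$ are equal. For $t\in[0,1]$ and $a\in[N^{-1/2},1]$, define
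\begin{gather*}
\phi(f)=\frac{f+\sqrt{fm}}{N},\qquad \omega(t)=\min\{t,Lt^2\}\min\Big\{1,\frac{dt^2}{N}\Big\},\\
\cR_a(f)=a+\frac{f}{n\sqrt m}+\omega\Big(\min\Big\{1,\frac{\phi(f)}a\Big\}\Big).
\end{gather*}
The function $\omega$ is increasing, and $\omega(xt)\ge x^4\omega(t)$ for $x\in[0,1]$.

\subsection{Lower Bound for All Protocols}
\begin{thm}[Lower bound]\label{thm:lower}
Let $\Pi$ be any protocol, and let $a$ be the point of $[N^{-1/2},1]$ nearest to $\cE_\Pi(0)$. Then $\cE_\Pi(f)\ge c\,\cR_a(f)$ for all $0\le f\le\bar f$.
\end{thm}
\noindent\textbf{Remark:} The attackers in the proof only forge their datasets and then follow the protocol. The first two terms of $\cR_a$ are classical. The third is the trade-off: it grows when the attack-free risk $a$ is made smaller.

\medskip\noindent\textbf{Proof Sketch of Theorem \ref{thm:lower}:} A protocol with risk $a$ must follow the noise in its data. We show that its output has inner product of order $t=\min\{1,\phi(f)/a\}$ with a Gaussian vector $v$ that enters the data of only $f$ clients. We then give the distribution $e^{\Theta(dt^2)}$ random \emph{traps}. These are half-spaces that each sample penalizes with probability $p\asymp\min\{1,dt^2/N\}$. Some trap occurs in none of the $N$ samples. The attackers use its normal vector as $v$. To the server this is ordinary noise, so the output enters the trap to depth about $t$, at a population cost of about $p\min\{t,Lt^2\}$. Appendix \ref{app:lower} gives the proof.

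\subsection{A Matching Upper Bound}
The server cannot simply validate candidate models, because the attackers also see the validation data. Our protocol validates a model only if it could nearly have been produced without any given group of suspects.

Let $m'=\lfloor m/2\rfloor$, $q=\min\{m',\lceil C_1\log N\rceil\}$ and $\nu=\lfloor m'/q\rfloor$. From each client we take $m'$ validation samples and, separately, $q$ training \emph{shards} of $\nu$ samples each. Shards are ordered in a fixed way. For $U\subset[n]$, let $V_U$ be the average validation loss of the clients in $U$. For a set $I$ of shards, let $\Phi_I$ be the average loss of their samples. Let $\mathcal I(U,b)$ be the family of sets obtained from the shards of $U$ by deleting any subset of the first $\lfloor\gamma bq\rfloor$ of them. For a convex function $\Phi$, define a probability measure on $\cW$ by
\begin{align*}
\pi_\Phi(dw)\propto\exp\Big(-\frac da\Phi(w)-\frac d2\|w\|^2\Big)dw,
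\end{align*}
and write $\pi_I=\pi_{\Phi_I}$. Finally, put $\gap_U(\pi)=\E_{W\sim\pi}V_U(W)-\min_{\cW}V_U$.

\begin{algorithm}[h]
\caption{Certify and Validate}\label{alg}
\textbf{Input:} Target attack-free risk $a$, radii $r_0\le\dots\le r_{\bar f}$, penalty $\beta$.
\begin{enumerate}
\item Collect $m$ samples from each client, replacing invalid messages by arbitrary samples.
\item Consider pairs $(S,\pi)$, where $S\subset[n]$, $|S|\ge n-\bar f$, and $\pi$ is a log-concave probability measure on $\cW$. Call $(S,\pi)$ \emph{certified} if, for every $B\subset S$ with $|B|\le\bar f$,
\[\min_{I\in\mathcal I(S\setminus B,|B|)}\KL(\pi\|\pi_I)\le dr_{|B|}^2/2.\]
\item Among certified pairs, choose one that minimizes, to within $1/N$,
\[\score(S,\pi)=\beta(n-|S|)+\max_{B\subset S,\,|B|\le\bar f}\big\{\gap_{S\setminus B}(\pi)-\beta|B|\big\}.\]
\end{enumerate}
\textbf{Output:} The mean of the chosen $\pi$, or $0$ if no pair is certified.
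\end{algorithm}

\begin{thm}[Upper bound]\label{thm:upper}
Let $a\in[N^{-1/2},1]$, and choose the constant $C_1$ and then $C_2$ large enough. Run Algorithm \ref{alg} with
\[r_b=C_2\frac{\sqrt{bm}+b\log N}{aN},\qquad\beta=C_2\frac{\log N}{n\sqrt m}.\]
Put $\omega^+(r)=\omega(r)$ for $r\le1$ and $\omega^+(r)=\min\{1,d\log N/N\}$ for $r>1$. Then for all $0\le f\le\bar f$,
\begin{align}
\cE_\Pi(f)\le C\big(a+\beta f+\omega^+(r_f)\big).\label{eq:upper}
\end{align}
In particular, $\cE_\Pi(0)\le Ca$ and $\cE_\Pi(f)\le C(\log N)^5\,\cR_a(f)$.
\end{thm}
\noindent\textbf{Remark:} By Theorems \ref{thm:lower} and \ref{thm:upper}, a curve is achievable if and only if it lies above one of the curves $\cR_a$, up to logarithmic factors. Algorithm \ref{alg} takes no estimate of $f$. Such an estimate is useful only for choosing $a$.

\medskip\noindent\textbf{Proof Sketch of Theorem \ref{thm:upper}:} The main difficulty is to certify the honest set with radii this small. The worst $b$ honest clients can have a total gradient of order $b\sqrt m$, while $r_b$ allows only about $\sqrt{bm}+b$. Deleting the suspects is therefore not enough. We prove that one can also delete a few shards of \emph{other} clients so as to cancel the excess (Lemma \ref{lem:cancel}). Conversely, a certified $\pi$ is within relative entropy $dr_f^2/2$ of one of a few measures built from honest training data alone. A PAC-Bayes bound then makes validation reliable up to about $dr_f^2/N$. The means of the two measures are within $r_f$, which together with log-concavity gains the further factor $\min\{r_f,Lr_f^2\}$. Appendix \ref{app:upper} gives the proof.

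\subsection{The Critical Dimension}
Define the price of not knowing $f$, the critical dimension and the critical number of attackers by
\[\mathcal P=\inf_\Pi\max_{0\le f\le\bar f}\frac{\cE_\Pi(f)}{\cE^*(f)},\qquad d_*=\sqrt{N\min\{n,m\}},\qquad f_*=\min\{\bar f,\lceil\sqrt N\rceil\}.\]
\begin{thm}\label{thm:threshold}
The following hold for every $L\in[1,\infty]$.
\begin{enumerate}
\item If $d\le d_*$, then $\mathcal P\le C(\log N)^5$.
\item If $\cE_\Pi(0)\le x/\sqrt N$ for some $x\ge1$, then $\cE_\Pi(f_*)\ge c\,x^{-4}\min\{1,d/N\}$.
\item If $d\ge d_*$, then $\mathcal P\ge c\,(\min\{d,N\}/d_*)^{1/10}/\log N$.
\end{enumerate}
\end{thm}
\noindent\textbf{Remark:} Suppose $d\ge N$ and $n\gg m$. By Item 2, a vanishing fraction $\sqrt{m/n}$ of the clients forces constant excess risk on every protocol that is optimal without attack. The exponent in Item 3 is not optimized.

\subsection{Summary: The Cost of a Wrong Estimate of $f$}
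Table \ref{tab} evaluates the curves in three regimes. Consider its last row. The best choice for a guess $\hat f\ge1$ is $a=\sqrt{\phi(\hat f)}$. For $f\ge1$ the resulting risk is, up to logarithmic factors,
\begin{align*}
\min\bigg\{1,\ \cE^*(f)\bigg(\sqrt{\frac{\phi(\hat f)}{\phi(f)}}+\sqrt{\frac{\phi(f)}{\phi(\hat f)}}\bigg)\bigg\}.
\end{align*}
Until the risk reaches a constant, a guess that is off by a factor $k$ \emph{in either direction} costs a factor $k^{1/4}$ if $f,\hat f\le m$, and $k^{1/2}$ if $f,\hat f\ge m$. Even a correct guess leaves a large cost. For $n=3$, $f=1$ and $d\ge N^2$, Theorem \ref{thm:lower} and Eq.~(\ref{eq:upper}) give $\cE^*(1)=\Theta(m^{-1/4})$ if $L=\infty$ and $\Theta(m^{-1/3})$ if $L=1$. Each honest client alone would achieve $O(m^{-1/2})$.

\begin{table}[h]
\centering
\caption{Optimal risk curves for identically distributed clients, up to logarithmic factors. Here $t=\min\{1,\phi(f)/a\}$.}\label{tab}
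\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Regime & Optimal curves, $a\ge N^{-1/2}$ & Known $f$\\\hline
$d\le d_*$ & $a+\frac f{n\sqrt m}$ & $\frac1{\sqrt N}+\frac f{n\sqrt m}$\\
$d\ge N^2$, $L=1$ & $a+\frac f{n\sqrt m}+t^2$ & $\frac1{\sqrt N}+\frac f{n\sqrt m}+\phi(f)^{2/3}$\\
$d\ge N^2$, $L=\infty$ & $a+t$ & $\frac1{\sqrt N}+\phi(f)^{1/2}$\\\hline
\end{tabular}
\end{table}

\section{Risk Analysis for Heterogeneous Clients}\label{sec:hetero}
We now replace the equality of the $P_k$ by the following condition, with $G$ known to the protocol.
\begin{assum}[Heterogeneity]\label{as:hetero}
For some $G\in(0,1]$, we have $\|\nabla F_k(w)-\nabla F_{k'}(w)\|\le G$ for all $w$ and all $k,k'\in\cH$.
\end{assum}
\begin{thm}\label{thm:hetero}
Let the admissible instances be those satisfying Assumptions \ref{as:loss}--\ref{as:hetero}, and put
\[\cR^G_a(f)=a+\frac{fG}n+\omega\Big(\min\Big\{1,\frac{fG}{na}\Big\}\Big).\]
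\begin{enumerate}
\item Every protocol satisfies $\cE_\Pi(f)\ge c\,\cR_a^G(f)$ for all $f\le\bar f$, with $a$ as in Theorem \ref{thm:lower}.
\item Suppose $G\ge\sqrt{n/m}\,\log N$ and $(\log N/N)^{1/4}\le a\le1$. Run Algorithm \ref{alg} with $r_b=\frac{C_2}a\big(\sqrt{\log N/N}+bG/n\big)$ and $\beta=C_2G/n$. Then $\cE_\Pi(0)\le Ca$ and $\cE_\Pi(f)\le C(\log N)\cR^G_a(f)$ for all $f\le\bar f$. The logarithm can be dropped if $d\ge N$.
\end{enumerate}
\end{thm}
\noindent\textbf{Remark:} For fixed $n,G,a$, the conditions of Item 2 hold for all large $m$. As $m\to\infty$ with $d\ge N^2$, the risk $\cE^*(f)$ has order $(fG/n)^{1/2}$ if $L=\infty$ and $(fG/n)^{2/3}$ if $L=1$.

\medskip\noindent\textbf{Comparison with Related Works:} The lower bounds of \citet{yang,source} use a property of robust aggregators: when $n-\hat f$ inputs agree, the others are ignored. They hold even with exact gradients, but only for methods built on such aggregators. Our trade-off is caused by finite samples and holds for all protocols. It also shows that, in the convex setting, the abrupt failure at $f=\hat f+1$ found by \citet{source} can be avoided at essentially no cost.

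\section{Conclusion}
We characterized the risk curves of Byzantine-robust convex learning with identically distributed clients, up to logarithmic factors. Ignorance of $f$ is essentially free up to dimension $\sqrt{nm\min\{n,m\}}$ and has a polynomial price beyond it. Three questions remain open here. We do not know whether the optimal curves can be attained in polynomial time. Our hard instances have exponentially long samples, and structured losses may behave better. For heterogeneous clients, our bounds are shown to match only in the range of Theorem \ref{thm:hetero}.

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix the protocol and write $\cE=\cE_\Pi$. Let $\cN$ be the centered Gaussian law on $\R^d$ with covariance $I_d/d$. Let $\bar x$ denote the projection of $x$ onto $\cW$.

\subsection{Hidden Traps}
Let $h_L(r)=Lr^2/2$ for $0\le r\le1/L$, and $h_L(r)=r-1/(2L)$ for larger $r$. This function is convex and increasing, and $h_L(r)\ge\frac12\min\{r,Lr^2\}$. If $L=\infty$, we use $h_N$ in place of $h_L$. Given $\alpha\in(0,1/2]$ and $s>0$, set
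\[K=\lceil e^{3s}\rceil,\qquad p=\min\{1/2,s/N\},\qquad\tau=\sqrt{8s/d}.\]
A sample is $z=(x,y)$ with $x\in\R^d$ and $y=(y_1,\dots,y_K)\in(\R^d)^K$. With $C_y=\{w:\ip w{y_i}\le\tau\text{ for all }i\}$, define
\begin{align}
\ell(w,z)=\tfrac13\big[2\alpha h_1(\|w\|)-\ip w{\bar x}+h_L(\mathrm{dist}(w,C_y))\big].\label{eq:loss}
\end{align}
The last term is a Moreau envelope of the distance to a closed convex set containing $0$. It is therefore convex, $1$-Lipschitz and $L$-smooth, and Assumption \ref{as:loss} holds.

Draw $v_1,\dots,v_K$ independently from $\cN$. They define the law of $y$ at every client: $y_i=v_i$ with probability $p$ and $y_i=0$ otherwise, independently over $i$ and independently of $x$. Let $Q=(Q_k)$ list the laws of $x$ at the honest clients, and let $\mu$ be the honest average of $\E_{Q_k}\bar x$. Call $Q$ \emph{valid} if $\|\mu\|\le2\alpha$ and the $Q_k$ coincide. For Theorem \ref{thm:hetero}, the second condition is replaced by the requirement that the vectors $\E_{Q_k}\bar x$ are within $G$ of each other.

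A \emph{forgery} is a random tuple $(Q,B,X,v)$, where $B\subset[n]$ and $X$ lists the $x$-parts of all $N$ samples, with two properties. First, given $(Q,B)$, the data $X_{-B}$ of the clients outside $B$ are independent samples from the laws $Q_k$. Second, $v\sim\cN$ is independent of $(Q,B,X_{-B})$. Let $\mathcal V$ be the event that $Q$ is valid and $|B|\le f$.

\begin{lemma}\label{lem:trap}
Suppose $\cE(0)\le a$. There is a randomized map $A$ from lists $X$ to $\cW$ with the following properties.
\begin{enumerate}
\item If all clients are honest and $X$ is drawn from a valid $Q$, then
\[\E\ip{A(X)}\mu\ge\|\mu\|^2/(4\alpha)-3a-6\alpha e^{-s}.\]
\item For every forgery, with $\delta=(3e^{-s}+\Pr(\|v\|>2))^{1/2}$,
\[\cE(f)\ge\frac p3\,h_L\Big(\frac12\big(\E[\mathbf 1_{\mathcal V}\ip{A(X)}v]-\tau-\delta\big)_+\Big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
The map $A$ draws $v_1,\dots,v_K$ and the list $Y$ of all $N$ $y$-parts. It runs the protocol on $(X,Y)$ with every client obeying it, and projects the output $\hat w$ onto $\cW$.

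Let $Q$ be valid. The function $F_0(w)=2\alpha h_1(\|w\|)-\ip w\mu$ is minimized at $w^*=\mu/(2\alpha)\in\cW$, with value $-\|\mu\|^2/(4\alpha)$. Let $\mathcal G$ be the event $\max_i\ip{w^*}{v_i}\le\tau$. It fails with probability at most $Ke^{-\tau^2d/2}\le2e^{-s}$. On $\mathcal G$ the last term of (\ref{eq:loss}) vanishes at $w^*$. Hence $w^*$ minimizes $F$, the instance is admissible, and
\begin{align}
3[F(\hat w)-F(w^*)]=[F_0(\hat w)-F_0(w^*)]+\E_yh_L(\mathrm{dist}(\hat w,C_y)),\label{eq:split}
\end{align}
where both terms are nonnegative.

\emph{Item 1.} Since $\|\mu\|\le2\alpha$, the function $F_0$ is nondecreasing along rays outside $\cW$. Thus $F_0(\hat w)\ge F_0(A)\ge-\ip A\mu$. For every choice of the $v_i$ in $\mathcal G$, Eq.~(\ref{eq:split}) shows that the conditional expectation of $\ip A\mu$ is at least $\|\mu\|^2/(4\alpha)-3a$, a number that is at most $\alpha$. Outside $\mathcal G$ we have $\ip A\mu\ge-2\alpha$. Averaging proves the claim.

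\emph{Item 2.} Let $B$ be the Byzantine set. The attackers draw their own $y$-parts honestly. They let $v$ be the first $v_i$ that occurs in none of the $N$ $y$-parts, or a fresh draw from $\cN$ if there is none. As $(1-p)^N\ge e^{-2s}$, the latter case has probability at most $\exp(-Ke^{-2s})\le e^{-s}$. Given $Y$, the vector $v$ has law $\cN$, and $(Y,v)$ is independent of $(Q,B,X_{-B})$. The attackers now draw their $x$-parts from the conditional law that the forgery prescribes given $(Q,B,X_{-B},v)$, and then obey the protocol. The resulting tuple has the law of the forgery and is independent of $Y$. So the projected output is $A(X)$.

Let $\mathcal V'\subset\mathcal V\cap\mathcal G$ be the event that, in addition, $v$ is one of the $v_i$ and $\|v\|\le2$. Then $\Pr(\mathcal V\setminus\mathcal V')\le\delta^2$. On $\mathcal V'$, a fresh $y$ contains $v$ with probability $p$, and in that case
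\[\mathrm{dist}(\hat w,C_y)\ge\tfrac12(\ip{\hat w}v-\tau)_+\ge\tfrac12(\ip Av-\tau)_+.\]
Each value of $(Q,B,v_1,\dots,v_K)$ in $\mathcal V\cap\mathcal G$ defines an admissible instance and attack. Eq.~(\ref{eq:split}) and Jensen's inequality give
\[\cE(f)\ge\tfrac p3h_L\big(\tfrac12\E[\mathbf 1_{\mathcal V'}(\ip Av-\tau)_+]\big).\]
Finally, $\E[\mathbf 1_{\mathcal V\setminus\mathcal V'}\|v\|]\le\delta$ by Cauchy--Schwarz.
\end{proof}

\subsection{The Classical Terms}\label{app:classical}
Use (\ref{eq:loss}) with $y=0$ and $x\in\{\pm e_1\}$ of mean $\pm\alpha e_1$. Every output has excess risk at least $\alpha/12$ for one of the two signs. If $\alpha=c/\sqrt N$, the two laws of the whole dataset are within total variation $1/2$. Hence $\cE(0)\ge c/\sqrt N$, and so $\cE(f)\ge\cE(0)\ge ca$.

If $\alpha=cf/(n\sqrt m)$, the two laws of one client's data are within total variation $\varepsilon=f/(4n)$. They become equal after each is mixed with weight $\varepsilon$ with a suitable law \citep{cgr}. Make each client Byzantine independently with probability $\varepsilon$, and let the Byzantine clients sample from that law. For a uniformly random sign, the excess risk is at least $\alpha/12$ with probability at least $1/2$. More than $f$ clients are Byzantine with probability at most $1/4$. Hence $\cE(f)\ge cf/(n\sqrt m)$.

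\subsection{The Trade-off Term}\label{app:trade}
Since $\omega(t/2)\ge\omega(t)/16$, it remains to prove $\cE(f)\ge c\,\omega(t)$ for $t=\min\{1,\varphi/a\}$, separately for $\varphi=\sqrt{fm}/N$ and $\varphi=f/N$. As $\cE(f)\ge ca$, we may assume $\omega(t)\ge C_0a$ for a large absolute constant $C_0$. This implies
\begin{align}
\cE(0)\le a\le1/C_0,\quad a^2\le\varphi/C_0,\quad t\ge N^{-1/2},\quad d\ge dt^2\ge\sqrt N,\quad N\ge C_0^2.\label{eq:reduce}
\end{align}
Take $\alpha=100a$ and $s=c_1^2dt^2/32$, where $c_1$ is a small absolute constant. Then $\tau=c_1t/2$.

Call a quantity \emph{negligible} if it is at most $CN^Ce^{-c\sqrt N}$, with constants independent of $C_0$. For large $C_0$, such quantities are much smaller than $a$ and $t$. By (\ref{eq:reduce}) and Gaussian concentration, $e^{-s}$, $\delta$ and $\Pr_{\xi\sim\cN}(\|\xi\|>1.1)$ are negligible. By Cauchy--Schwarz, events of negligible probability contribute negligibly to all expectations below. We will construct a forgery with
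\begin{align}
\E[\mathbf 1_{\mathcal V}\ip{A(X)}v]\ge c_1t.\label{eq:goal}
\end{align}
Lemma \ref{lem:trap} then gives $\cE(f)\ge\frac p3h_L(c_1t/5)\ge c\,\omega(t)$. This includes $L=\infty$, because $Nt\ge1$. Below, the $\xi$'s are independent draws from $\cN$.

\medskip\noindent\textbf{(Case 1): $\varphi=\sqrt{fm}/N$.} Let $\theta=\alpha\xi_0$ and $x_j=\theta+\xi_j/4$ for $j\in[N]$. Let each $Q_k$ be the law of $x_j$ given $\theta$. When $\|\theta\|\le1.1\alpha$, the distance $\|\mu-\theta\|$ is negligible and $Q$ is valid. Item 1 of Lemma \ref{lem:trap} gives $\E\ip A\theta\ge\alpha/4-3a$ up to a negligible error. Hence $\E\ip A\theta\ge\alpha/5$.

The centered Gaussian vector $4\sum_{j=1}^N\xi_j-\theta/\alpha^2$ is uncorrelated with every $x_j$, so it is independent of $X$. Therefore
\begin{align}
\E\Big\langle A,\sum_{j=1}^N\xi_j\Big\rangle=\frac{\E\ip A\theta}{4\alpha^2}\ge\frac1{20\alpha}.\label{eq:stein}
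\end{align}
Let $B$ be an independent uniform set of $f$ clients. Let $v$ be the sum of their $fm$ vectors $\xi_j$, divided by $\sqrt{fm}$. This is a forgery, and
\[\E\ip Av\ge\frac{f}{n\sqrt{fm}}\cdot\frac1{20\alpha}=\frac{\varphi}{20\alpha}.\]
Since $\mathcal V$ fails with negligible probability, (\ref{eq:goal}) follows.

\medskip\noindent\textbf{(Case 2): $\varphi=f/N$.} Let $k=\lceil(200\alpha/\varphi)^2\rceil$ and $\rho=2\alpha/\sqrt k\le\varphi/100$. By (\ref{eq:reduce}), $k$ is at most polynomial in $N$ and $k\rho\le2\alpha+400\alpha^2/\varphi\le1$. Each sample independently has type $g$ with probability $\rho$, for each $g\in[k]$, and then $x=\xi_g/2$. With the remaining probability, $x=0$. Outside an event of negligible probability, $\mu=\alpha k^{-1/2}\sum_g\xi_g$ and this law is valid. As in Case 1, Item 1 of Lemma \ref{lem:trap} gives
\begin{align}
\E\Big\langle A,\sum_{g=1}^k\xi_g\Big\rangle\ge\frac{\sqrt k}5.\label{eq:types}
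\end{align}
Let $B_g$ be the set of clients with a sample of type $g$. Then $\Pr(|B_g|>f)\le N\rho/f\le1/100$. The types are independent of the $\xi_g$, so $\E\|\sum_g\mathbf 1_{\{|B_g|>f\}}\xi_g\|\le\sqrt k/10$. For an independent uniform $g\in[k]$, it follows that
\[\E[\mathbf 1_{\{|B_g|\le f\}}\ip A{\xi_g}]\ge\frac1{10\sqrt k}\ge\frac1{10(1+200\alpha/\varphi)}.\]
Take $B=B_g$ and $v=\xi_g$, and let the honest law be the law of $x$ conditioned on not having type $g$. Given $g$, $B_g$ and the other $\xi$'s, the clients outside $B_g$ hold independent samples from this law, which does not involve $\xi_g$. So this is a forgery. Outside an event of negligible probability, its honest mean is $\alpha(1-\rho)^{-1}k^{-1/2}\sum_{g'\ne g}\xi_{g'}$ and has norm at most $2\alpha$. This proves (\ref{eq:goal}) and the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Standard Tools}
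Let $\Phi,\Phi'$ be convex and differentiable, and let $W_1$ be the Wasserstein distance. The measure $\pi_\Phi$ is $d$-strongly log-concave. The logarithmic Sobolev and transport inequalities for such measures \citep{bobkov} give, for every probability measure $\pi$,
\begin{align}
\KL(\pi_\Phi\|\pi_{\Phi'})\le\frac d{2a^2}\E_{\pi_\Phi}\|\nabla\Phi-\nabla\Phi'\|^2,\qquad W_1(\pi,\pi_\Phi)^2\le\frac2d\KL(\pi\|\pi_\Phi).\label{eq:lsi}
\end{align}
If $V$ is convex on a convex body in $\R^d$, its mean under the density proportional to $e^{-V}$ is at most $\min V+d$ \citep{deklerk}. Hence
\begin{align}
\E_{\pi_\Phi}\Phi\le\min_{\cW}\Phi+3a/2.\label{eq:gibbs}
\end{align}
Gr\"unbaum's inequality says that a log-concave probability measure gives mass at least $1/e$ to every closed half-space containing its mean \citep{lovasz}. Pinelis's inequality says that a sum of $k$ independent centered Hilbert-space vectors of norm at most $1$ has norm at least $u$ with probability at most $2e^{-u^2/(2k)}$ \citep{pinelis}.

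Finally, let $z_1,\dots,z_M$ be independent, with average law $P$ and empirical law $\hat P$. We write $P\psi$ and $\hat P\psi$ for integrals in $z$. Fix a function $\psi(w,z)\in[0,u]$ and a probability measure $\pi_0$. With probability at least $1-e^{-s}$, all $\pi$ satisfy the PAC-Bayes bound
\begin{align}
\E_\pi P\psi\le2\,\E_\pi\hat P\psi+2u\big(\KL(\pi\|\pi_0)+s\big)/M.\label{eq:pb}
\end{align}
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\E\exp(\frac Mu(\frac12P\psi-\hat P\psi))\le1$ for each $w$. Integrate over $\pi_0$, and apply Markov's inequality and the Donsker--Varadhan inequality.

\subsection{The Cancellation Lemma}
\begin{lemma}\label{lem:cancel}
Let $g_1,\dots,g_M$, $M\ge2$, be vectors of norm at most $1$ in a Hilbert space, with sum zero. Permute them uniformly at random. Let $X_1,\dots,X_{s+s'}$ be their sums over fixed disjoint blocks of $\nu$ positions, where $s\ge C\log M$ and $s'=\lfloor\gamma s\rfloor$. With probability at least $1-5e^{-cs}$, there is $J\subset\{s+1,\dots,s+s'\}$ such that
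\[\Big\|\sum_{i\le s}X_i+\sum_{i\in J}X_i\Big\|\le C(\sqrt{s\nu}+s).\]
\end{lemma}
\begin{proof}
We work in the span of the $g_j$. The assumptions give $s'\ge\gamma s/2$ and $2\nu\le M$. Put
\[\Psi(\theta)=\sum_{i\le s}\ip\theta{X_i}+\sum_{i>s}\min\{\ip\theta{X_i},0\}.\]

\emph{Step 1: one direction.} Fix $\theta$ with $\max_j|\ip\theta{g_j}|\le1$. We claim that
\begin{align}
\Pr(\Psi(\theta)\ge2s)\le e^{-c_2s},\qquad c_2=\gamma^2/3456.\label{eq:scalar}
\end{align}
Let $Y=\ip\theta{X_1}$, $Y_-=\max\{-Y,0\}$ and $\sigma^2=\frac\nu M\sum_j\ip\theta{g_j}^2$. A randomly permuted list of numbers is negatively associated \citep{joag}. So the expectation of a product of nonnegative nondecreasing functions of disjoint blocks is at most the product of their expectations. For $0<\lambda\le1$ this gives
\[\E e^{\lambda\Psi(\theta)}\le(\E e^{\lambda Y})^s(\E e^{-\lambda Y_-})^{s'}.\]
A convex function of a sum sampled without replacement has expectation at most its expectation under sampling with replacement \citep[Theorem 4]{hoeffding}. Hence $\E e^{\lambda Y}\le e^{\lambda^2\sigma^2}$ and $\E Y^4\le3\sigma^4+\sigma^2$. If $\sigma\le1$, the choice $\lambda=1$ proves (\ref{eq:scalar}).

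Let $\sigma>1$. We have $\E Y=0$ and $\E Y^2=\sigma^2\frac{M-\nu}{M-1}\in[\sigma^2/2,\sigma^2]$. By H\"older's inequality,
\[\E Y_-=\tfrac12\E|Y|\ge\frac{(\E Y^2)^{3/2}}{2(\E Y^4)^{1/2}}\ge\frac\sigma{12}.\]
Therefore $\E e^{-\lambda Y_-}\le\exp(-\lambda\sigma/12+\lambda^2\sigma^2/2)$, and
\[\E e^{\lambda\Psi(\theta)}\le\exp\big(s(\tfrac32\lambda^2\sigma^2-\gamma\lambda\sigma/24)\big).\]
The choice $\lambda=\gamma/(72\sigma)$ proves (\ref{eq:scalar}).

\emph{Step 2: block norms.} We claim that, with probability at least $1-e^{-s}$,
\begin{align}
\sum_{i\le s+s'}\|X_i\|^2\le256s\nu.\label{eq:norms}
\end{align}
Draw independent uniform indices $i_1,\dots,i_M\in[M]$. For each value that occurs, keep it at one uniformly chosen position where it occurs. Assign the missing values to the other positions uniformly at random. This produces a permutation $\varrho$, and the construction is invariant under relabeling values and positions. Hence $\varrho$ is uniform. Moreover, given $\varrho$, the index $i_j$ equals $\varrho(j)$ with probability $p_M=1-(1-1/M)^M$ and is otherwise uniform on the other values. As the $g_j$ sum to zero,
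\[\E[g_{i_j}\mid\varrho]=\Big(p_M-\frac{1-p_M}{M-1}\Big)g_{\varrho(j)},\]
and the coefficient is at least $1-2/e>1/4$. Let $X_i'$ be the block sums of the $g_{i_j}$. They are independent, and Pinelis's inequality gives $\E e^{\|X_i'\|^2/(4\nu)}\le3$. By conditional Jensen, $\E\exp(\sum_i\|X_i\|^2/(64\nu))\le3^{2s}$. Markov's inequality gives (\ref{eq:norms}).

\emph{Step 3: all directions.} Let $k=c_2s/2$, and let $\zeta$ be an independent centered Gaussian vector with covariance $I/k$. Define the random set
\[\Theta=\{\theta:\ \max_j|\ip\theta{g_j}|\le2,\ \Psi(\theta)\ge4s\}.\]
By (\ref{eq:scalar}) applied to $\theta/2$ and Fubini's theorem, $\E\Pr_\zeta(\zeta\in\Theta)\le e^{-2k}$. So, with probability at least $1-4e^{-k}$,
\begin{align}
\Pr\nolimits_\zeta(\zeta\in\Theta)<e^{-k}/4.\label{eq:small}
\end{align}
Fix a permutation satisfying (\ref{eq:norms}) and (\ref{eq:small}). Then $\E_\zeta\sum_i|\ip\zeta{X_i}|\le\Delta:=32\sqrt{s\nu/c_2}$. Also, $\max_j|\ip\zeta{g_j}|>1$ has probability at most $2Me^{-k/2}\le1/4$.

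Suppose that $\Psi(v)\ge4s+4\Delta$ for some $\|v\|\le1$. Since $\Psi(v+\zeta)\ge\Psi(v)-\sum_i|\ip\zeta{X_i}|$, we get $\Pr_\zeta(v+\zeta\in\Theta)\ge1/2$. The density of $v+\zeta$ with respect to $\zeta$ has second moment $e^{k\|v\|^2}$. Cauchy--Schwarz then gives $\Pr_\zeta(\zeta\in\Theta)\ge e^{-k}/4$, contradicting (\ref{eq:small}). Hence $\Psi\le4s+4\Delta$ on the unit ball.

\emph{Step 4: choosing $J$.} By the minimax theorem,
\[\min_{u\in[0,1]^{s'}}\Big\|\sum_{i\le s}X_i+\sum_{i\le s'}u_iX_{s+i}\Big\|=\max_{\|v\|\le1}\Psi(v)\le4s+4\Delta.\]
Round the minimizing $u_i$ independently to $\{0,1\}$, preserving their means. By (\ref{eq:norms}), the mean squared change in the sum is at most $64s\nu$. Some rounding therefore gives the required $J$.
\end{proof}

\subsection{The Honest Set Is Certified}
\begin{lemma}\label{lem:complete}
In the setting of Theorem \ref{thm:upper}, there is a measure $\pi^\circ$, independent of the honest validation samples, with two properties. The pair $(\cH,\pi^\circ)$ is certified with probability at least $1-1/N$, and $\E\,\E_{\pi^\circ}F-F(w^*)\le Ca$.
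\end{lemma}
\begin{proof}
Let $z_1,\dots,z_M$ be the honest training samples, $\Phi$ their average loss, and $\pi^\circ=\pi_\Phi$. Since $q\nu\ge m/6$, we have $M\ge N/12$. By (\ref{eq:lsi}), replacing one sample moves $\pi^\circ$ by at most $2/(aM)$ in $W_1$. Exchanging each sample with an independent copy therefore gives $\E\,\E_{\pi^\circ}(F-\Phi)\le2/(aM)$. Together with (\ref{eq:gibbs}) and $a\ge N^{-1/2}$, this proves the risk bound.

In the Hilbert space $L^2(\pi^\circ;\R^d)$, put $g_j=\frac12(\nabla\ell(\cdot,z_j)-\nabla\Phi)$. These vectors have norm at most $1$ and sum zero. The samples are exchangeable, and $\pi^\circ$ and $\Phi$ do not depend on their order. We may thus fix the samples and assign them to the shards by a uniform permutation.

Fix $B\subset\cH$ with $1\le b=|B|\le\bar f$; the case $B=\emptyset$ is trivial. Since $|\cH\setminus B|\ge2\gamma n$, every $I\in\mathcal I(\cH\setminus B,b)$ contains at least $cN$ samples. Hence
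\[\|\nabla\Phi_I-\nabla\Phi\|_{L^2(\pi^\circ)}\le\frac CN\Big\|\sum_{j\text{ outside }I}g_j\Big\|.\]
If $q<\lceil C_1\log N\rceil$, then $\nu=1$. Deleting only the shards of $B$ makes the last norm at most $bq$. Otherwise apply Lemma \ref{lem:cancel} with $s=bq$, taking as blocks the shards of $B$ and then the first $\lfloor\gamma bq\rfloor$ shards of $\cH\setminus B$. Except with probability $5e^{-cbq}$, some $I$ makes the last norm at most $C(\sqrt{bm}+bq)$. In both cases (\ref{eq:lsi}) gives $\KL(\pi^\circ\|\pi_I)\le dr_b^2/2$ for large $C_2$. The total failure probability is at most $\sum_{b\ge1}5n^be^{-cC_1b\log N}\le1/N$ for large $C_1$.
\end{proof}

\subsection{Certified Pairs Can Be Validated}
The rest of this appendix uses only the independence of the honest samples, Assumptions \ref{as:loss}--\ref{as:hetero} (with $G=0$ for Theorem \ref{thm:upper}), the conclusion of Lemma \ref{lem:complete}, and
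\begin{align}
\beta\ge\frac{C_2}{2n}\Big(G+\frac{\log N}{\sqrt m}\Big).\label{eq:beta}
\end{align}
Suppose at most $f$ clients are Byzantine. Define
\[D(w,z)=\ell(w,z)-\ell(w^*,z)-\ip{\nabla\ell(w^*,z)}{w-w^*}.\]
As a function of $w$, this is nonnegative, convex, $2$-Lipschitz and $L$-smooth, and it is at most $4$ on $\cW$. For $U\subset\cH$, let $P_U$ be the average of the $P_k$, $k\in U$, and let $\hat P_U$ be the empirical law of their validation samples. Since $\nabla F(w^*)=0$, we have $P_\cH D(w)=F(w)-F(w^*)$.

\begin{lemma}\label{lem:sound}
With probability at least $1-1/N$, the following holds for every certified $(S,\pi)$. If $U=S\cap\cH$ and $w$ is the mean of $\pi$, then
\[P_UD(w)\le C\Big[\E_\pi\hat P_UD+\omega^+(r_f)+\frac{(n-|S|+f+1)\log N}N\Big].\]
\end{lemma}
\begin{proof}
Condition on the honest training samples. Consider all triples $(U,b,I)$ with $U\subset\cH$, $|U|\ge2\gamma n$, $0\le b\le f$ and $I\in\mathcal I(U,b)$. Each such $U$ has at least $cN$ validation samples. Assign to the triple the number
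\[s=3(|\cH\setminus U|+b+1)\log N+bq.\]
There are at most $n^j$ sets $U$ with $|\cH\setminus U|=j$, and $|\mathcal I(U,b)|\le2^{bq}$. So the sum of $2e^{-s}$ over all triples is at most $1/N$. We may therefore use (\ref{eq:pb}) twice for each triple, with priors and functions that do not depend on the validation samples.

Given a certified pair, apply its certificate to $B=S\setminus\cH$. This yields one of these triples, with $U=S\cap\cH$, $\KL(\pi\|\pi_I)\le dr_f^2/2$ and $s\le C(n-|S|+f+1)\log N$.

Suppose first that $r=r_f\le1$, and put $\eta=2\min\{r,Lr^2\}$. Let $w'$ be the mean of $\pi_I$. By (\ref{eq:lsi}), $\|w-w'\|\le r$. For every $z$,
\begin{align}
D(w,z)\le2D(w',z)+\eta,\qquad D(w',z)\le2D(w,z)+\eta.\label{eq:compare}
\end{align}
If $r\le Lr^2$, this follows from the Lipschitz bound. Otherwise it follows from smoothness and the inequality $\|\nabla D\|^2\le2LD$ for nonnegative $L$-smooth functions. Define
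\[\psi_1(u,z)=\min\{D(u,z),3\eta\},\qquad\psi_2(z)=(D(w',z)-\eta)_+.\]
The first inequality in (\ref{eq:compare}) gives $D(w,z)\le\psi_1(w,z)+2\psi_2(z)$. By convexity, $D(\cdot,z)\ge D(w,z)$ on a closed half-space containing $w$. Gr\"unbaum's inequality thus gives $\psi_1(w,z)\le e\,\E_\pi\psi_1(\cdot,z)$. Hence
\begin{align}
P_UD(w)\le e\,\E_\pi P_U\psi_1+2P_U\psi_2.\label{eq:two}
\end{align}
Apply (\ref{eq:pb}) to $\psi_1$ with prior $\pi_I$, and use also $\psi_1\le3\eta\le6$. This gives
\[\E_\pi P_U\psi_1\le2\E_\pi\hat P_UD+C\eta\min\{1,dr^2/N\}+Cs/N.\]
The second inequality in (\ref{eq:compare}) and Jensen's inequality give $\psi_2(z)\le2D(w,z)\le2\E_\pi D(\cdot,z)$. Applying (\ref{eq:pb}) to the single function $\psi_2\in[0,4]$ gives
\[P_U\psi_2\le4\E_\pi\hat P_UD+Cs/N.\]
Substituting both bounds into (\ref{eq:two}) proves the claim.

If $r_f>1$, apply (\ref{eq:pb}) to $D$ with the uniform prior on a $1/N$-net of $\cW$ of size at most $(3N)^d$. Take as posterior the point mass at the net point nearest to $w$. This gives $P_UD(w)\le2\hat P_UD(w)+C(d\log N+s)/N$. Jensen's inequality and $D\le4$ finish the proof.
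\end{proof}

\subsection{Remaining Proof of Theorem \ref{thm:upper}}
For $U\subset\cH$ put $e_U=\nabla V_U(w^*)$. Then $\E e_\cH=0$ and $\E\|e_\cH\|\le C/\sqrt N\le Ca$. Since $\|\nabla F_k(w^*)\|\le G$, Pinelis's inequality gives $\max_{k\in\cH}\|e_{\{k\}}\|\le G+C\sqrt{\log N/m}$ with probability at least $1-1/N$. Work on this event and on the events of Lemmas \ref{lem:complete} and \ref{lem:sound}.

We have $V_U(w)-V_U(w^*)=\hat P_UD(w)+\ip{e_U}{w-w^*}$, where $D\ge0$ vanishes at $w^*$. Together with (\ref{eq:beta}), this shows that for all $\pi$ on $\cW$ and all $U\subset\cH$ with $|U|\ge2\gamma n$,
\begin{align}
|\gap_U(\pi)-\E_\pi\hat P_UD|\le2\|e_U\|\le\|e_\cH\|/\gamma+\beta|\cH\setminus U|.\label{eq:gap}
\end{align}
For such $U$ we also have $\hat P_UD\le\hat P_\cH D/(2\gamma)$. Hence
\begin{align}
\score(\cH,\pi^\circ)\le\beta f+\E_{\pi^\circ}\hat P_\cH D/(2\gamma)+\|e_\cH\|/\gamma.\label{eq:honest}
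\end{align}
Let $(S,\pi)$ be the chosen pair, $\hat w$ the mean of $\pi$, and $U=S\cap\cH$. Taking $B=S\setminus\cH$ in the definition of the score gives
\[\gap_U(\pi)+\beta(n-|S|)\le\score(S,\pi)+\beta f\le\score(\cH,\pi^\circ)+\beta f+1/N.\]
Assumption \ref{as:hetero} gives $|P_kD-P_{k'}D|\le4G$ on $\cW$. As $|\cH\setminus U|\le n-|S|$, it follows that $P_\cH D\le P_UD+C\beta(n-|S|)$ on $\cW$. Combining these bounds with Lemma \ref{lem:sound} and Eqs.~(\ref{eq:beta}), (\ref{eq:gap}) and (\ref{eq:honest}), we obtain
\[F(\hat w)-F(w^*)\le C\Big[\E_{\pi^\circ}\hat P_\cH D+\|e_\cH\|+\beta f+\omega^+(r_f)+\frac{\log N}N\Big].\]
The first term is nonnegative and has expectation $\E\,\E_{\pi^\circ}F-F(w^*)\le Ca$. The excluded events have probability at most $3/N$, and the excess risk never exceeds $2$. This proves (\ref{eq:upper}).

For the last sentence of the theorem, note that $r_0=0$ and $r_f\le C\phi(f)\log N/a$. Now use $\omega^+(r)\le\omega(\min\{1,r\})\log N$ and $\omega(xt)\ge x^4\omega(t)$. \qed

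\section{Proof of Theorem \ref{thm:threshold}}
We have $\min\{n,\sqrt N\}=d_*/\sqrt m$. Hence $f_*\asymp d_*/\sqrt m$, $f_*/(n\sqrt m)\asymp d_*/N$ and $\phi(f_*)\asymp N^{-1/2}$.

\emph{Item 1.} Take $a=N^{-1/2}$, so that $t=\min\{1,f/\sqrt N+\sqrt{f/n}\}$. Then $t^2\le2f/\sqrt N+2f/n\le4f\sqrt m/d_*$. If $d\le d_*$, it follows that $\omega(t)\le dt^2/N\le4f/(n\sqrt m)$. Theorem \ref{thm:lower} then gives $\cR_a(f)\le C\cE^*(f)$ for every $f$, and Theorem \ref{thm:upper} concludes.

\emph{Item 2.} In Theorem \ref{thm:lower} we have $a\le x/\sqrt N$, so $\min\{1,\phi(f_*)/a\}\ge c/x$. Hence $\cE_\Pi(f_*)\ge cx^{-4}\omega(1)$, and $\omega(1)=\min\{1,d/N\}$.

\emph{Item 3.} Let $\Gamma=\min\{d,N\}/d_*\ge1$, so that $\omega(1)=\Gamma d_*/N$. Apply Theorem \ref{thm:upper} with $a=\sqrt{\Gamma/N}$. Since $\omega(t)\le t\,\omega(1)$ and $d_*\ge\sqrt N$, we get $\cE^*(f_*)\le C(\log N)^5\sqrt\Gamma\,d_*/N$. Suppose a protocol is within a factor $P$ of $\cE^*$ for all $f$. Then $\cE_\Pi(0)\le CP/\sqrt N$, and Item 2 gives
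\[cP^{-4}\,\Gamma d_*/N\le\cE_\Pi(f_*)\le CP(\log N)^5\sqrt\Gamma\,d_*/N.\]
Thus $P\ge c\,\Gamma^{1/10}/\log N$. \qed

\section{Proof of Theorem \ref{thm:hetero}}
\subsection{Proof of Item 1}
Identically distributed instances remain admissible, so $\cE(f)\ge ca$ by Appendix \ref{app:classical}. Let $f\ge1$. Use (\ref{eq:loss}) with $y=0$ and $\alpha=fG/(2(n-f))$. Give $f$ clients the constant sample $x=Ge_1/2$, another $f$ clients $x=-Ge_1/2$, and the rest $x=0$. Either group may be Byzantine, so the honest mean may be either of $\pm\alpha e_1$. Hence $\cE(f)\ge cfG/n$.

For the last term, follow Appendix \ref{app:trade} with $\varphi=fG/n$. That argument uses only $\cE(0)\le a$, $a\ge N^{-1/2}$ and $\cE(f)\ge ca$. So we may first increase $a$ by a constant factor to ensure that $a\ge G\sqrt{f/n}$ or $a\le G\sqrt{f/n}/600$. We then assume (\ref{eq:reduce}) and choose $\alpha$ and $s$ as before. It suffices to prove (\ref{eq:goal}).

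In both cases below there are $k$ disjoint groups of at most $f$ clients, and all $x$-parts in group $g$ equal one vector $x_g$. We take a uniformly random group $g$ as $B$, and put $v=\xi_g$. The honest laws are point masses that do not involve $\xi_g$, so this is a forgery. Outside an event of negligible probability, all $x$-parts lie in $\cW$ and are within $G$ of each other.

\medskip\noindent\textbf{(Case 1): $a\ge G\sqrt{f/n}$.} Partition all clients into $k=\lceil n/f\rceil$ groups. Put $\theta=\alpha\xi_0$ and $x_g=\theta+G\xi_g/4$. With or without one group removed, $\|\mu-\theta\|\le a$ outside an event of negligible probability. So both laws are valid outside such an event, and Item 1 of Lemma \ref{lem:trap} gives $\E\ip A\theta\ge\alpha/5$. The vector $\frac4G\sum_{g=1}^k\xi_g-\theta/\alpha^2$ is independent of $X$. As in (\ref{eq:stein}),
\[\E\ip Av\ge\frac G{20\alpha k}\ge\frac\varphi{40\alpha}.\]

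\noindent\textbf{(Case 2): $a\le G\sqrt{f/n}/600$.} Let $k=\lceil(4\alpha/\varphi)^2\rceil\le1+n/(2f)\le n/f$, and take $k$ groups of exactly $f$ clients. Put $x_g=\frac{n\alpha}{f\sqrt k}\xi_g$, where the coefficient is at most $G/4$. All other clients have $x=0$. The average of the $x$-parts over all clients is $\alpha k^{-1/2}\sum_g\xi_g$, so (\ref{eq:types}) holds. Therefore
\[\E\ip Av\ge\frac1{5\sqrt k}\ge\frac1{5(1+4\alpha/\varphi)}.\]
With one group removed, the average is a draw from $\cN$ multiplied by $\alpha\frac n{n-f}\sqrt{1-1/k}\le\sqrt2\,\alpha$. So $\mathcal V$ fails with negligible probability.

In both cases (\ref{eq:goal}) holds. \qed

\subsection{Proof of Item 2}
Condition (\ref{eq:beta}) holds because $G\ge\log N/\sqrt m$. We verify the conclusion of Lemma \ref{lem:complete} for the deterministic measure $\pi^\circ=\pi_F$. Its risk bound is (\ref{eq:gibbs}).

Let $\Phi_U$ be the average training loss of the clients in $U$, and use the norm of $L^2(\pi^\circ;\R^d)$. By Pinelis's inequality, with probability at least $1-1/N$,
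\[\|\nabla\Phi_\cH-\nabla F\|\le C\sqrt{\frac{\log N}N},\qquad\max_{k\in\cH}\|\nabla\Phi_{\{k\}}-\nabla F\|\le G+C\sqrt{\frac{\log N}m}\le CG.\]
On this event, every $B\subset\cH$ with $|B|\le\bar f$ satisfies
\[\|\nabla\Phi_{\cH\setminus B}-\nabla F\|\le C\big(\sqrt{\log N/N}+|B|G/n\big)\le ar_{|B|}.\]
By (\ref{eq:lsi}), the pair $(\cH,\pi^\circ)$ is certified, with $I$ the set of all shards of $\cH\setminus B$. Hence (\ref{eq:upper}) holds. (For a measurable selection in Algorithm \ref{alg}, one may restrict $\pi$ to the measures $\pi_\Phi$ with $\Phi$ in a countable $C^1(\cW)$-dense family of convex functions. Replacing $F$ by a close member of this family changes only the constants.)

The lower bound on $a$ gives $r_0\le Ca$, and $\omega^+(r)\le r$ for all $r$. So $\cE_\Pi(0)\le Ca$. For $f\ge1$, the lower bound on $G$ gives $r_f\le CfG/(na)$. Finally, $\omega^+(r)\le\omega(\min\{1,r\})\log N$, and the logarithm is not needed when $d\ge N$. \qed

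\end{document}
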